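\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bze}{\bm{\zeta}}
\allowdisplaybreaks

\title{The max Russell graph measure without convexity:\\ monotonicity and computation under a frontier condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max Russell graph measure (RGM) scores a production unit by its closest efficient target. Hori and Sekitani proved that, on a convex polyhedron whose weakly and strongly efficient frontiers coincide, it satisfies indication and strong monotonicity even with zero data, and is given by one LP per variable. We remove convexity and polyhedrality. Both axioms hold on every closed, freely disposable technology with bounded output sets in which each inefficient point admits a proportional improvement. For convex technologies, this frontier condition is also necessary for the Hori--Sekitani formula. Under the same condition, we extend the formula to unions of $q$ convex technologies, where some closest target changes at most $q$ variables. For rational polyhedral groups, the score is exactly computable in polynomial time for each fixed $q$. For arbitrary $q$, LPs give an efficient target whose loss of efficiency is within a factor $O(\log^2q)$ of the least possible. The exponent $2$ is optimal unless NP has quasi-polynomial-time algorithms.
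\end{abstract}

\section{Introduction}

Data envelopment analysis (DEA)~\cite{bcc,ccr} compares each decision making unit (DMU) with a production possibility set (PPS) built from observations of $m$ inputs and $s$ outputs. It returns an efficiency score and a target. Since F\"are and Lovell~\cite{fl}, scores have been judged by axioms. Two of the most important are indication, which reserves the score one for the efficient points, and strong monotonicity, which requires every improvement to raise the score.

The Russell graph measure (RGM)~\cite{fgl} can violate both axioms when some outputs are zero~\cite{lrs}. Its target can also be far from the assessed DMU. Choosing the closest efficient target~\cite{ars} removes the second defect, but it may destroy monotonicity~\cite{ando}. Strong monotonicity of closest target models has been obtained on extended facet PPSs~\cite{ap,zhu,sz} and under assurance regions~\cite{hsAR}. In particular, Sekitani and Zhao~\cite{sz} introduced the max RGM for positive data, and Hori and Sekitani~\cite{hs} extended it to zero data. The latter work assumes a convex polyhedral PPS with production trade-offs and a coincidence of the weakly and strongly efficient frontiers. It establishes both axioms and a formula that evaluates the measure by $m+s$ linear programs (LPs).

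These closest target results all use a convex PPS. When the DMUs form groups with different technologies, however, the natural PPS is the union of the group technologies. This \emph{metatechnology} is usually not convex~\cite{afp,kov}. The aim of this paper is to extend the theorems of~\cite{hs} to nonconvex PPSs. We consider closed, freely disposable PPSs with bounded output sets. We replace the frontier assumption of~\cite{hs} by one of its consequences, condition (H): every inefficient point can be improved proportionally. The results are as follows.
\begin{itemize}
\item Under (H), the max RGM is attained, keeps positive inputs positive, and satisfies indication and strong monotonicity, zero data included (Theorem~\ref{thm:axioms}).
\item If, in addition, the PPS is a union of $q$ convex PPSs, an exact formula gives the score in terms of at most $\binom{m+s+q}{q}-1$ ordinary RGM problems (Theorem~\ref{thm:formula}). For $q=1$ it becomes the formula of~\cite{hs}, for which (H) is necessary and sufficient (Corollary~\ref{cor:convex}).
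\item If, moreover, the groups are rational polyhedra, the score and a closest target are exactly computable in polynomial time for fixed $q$ (Theorem~\ref{thm:exact}). For any $q$, at most $q(m+s+1)$ LPs approximate the efficiency loss within $(1+\ln q)^2$ (Theorem~\ref{thm:approx}). A factor $O(\log^{2-\epsilon}q)$ is impossible in polynomial time unless NP has quasi-polynomial-time algorithms (Theorem~\ref{thm:hard}).
\end{itemize}

The closest nonconvex studies known to us treat the free disposal hull (FDH). Ebrahimnejad et al.~\cite{ebr} computed least-distance FDH targets. Fukuyama et al.~\cite{fhss} showed that the known least-distance FDH measures are not strongly monotonic and designed others that are. We leave the max RGM unchanged and impose (H). Like the assumption of~\cite{hs}, this condition excludes the variable returns to scale PPS and the FDH when no trade-offs are present.

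Several of our tools have earlier origins. Reversing the active constraints of a reverse convex program to obtain a convex program is an idea of Ueing~\cite{ueing}, developed by Bunin~\cite{bunin} under a regularity assumption; see also~\cite{hj}. We use a lexicographic version that needs neither smoothness nor regularity. The approximation algorithm adapts the greedy method for set cover~\cite{chvatal}. The hardness proof follows the scheme of the set cover reductions in~\cite{ly,feige,mosh} and gains a second logarithm from harmonic weights. A threshold of the same form is known for the group Steiner problem~\cite{hk}.

Section~\ref{sec:prelim} gives the assumptions and basic lemmas, and Section~\ref{sec:model} recalls the model and the results of~\cite{hs}. Section~\ref{sec:main} proves the axioms and the exact formula. Section~\ref{sec:comp} treats computation. An example and concluding remarks follow in Sections~\ref{sec:example} and~\ref{sec:concl}.

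\section{Preliminaries}\label{sec:prelim}

Let $d:=m+s$ and $X:=\bbR^m_+\times(\bbR^s_+\setminus\{\bm0\})$. In $\bz=(\bx,\by)\in X$, coordinates $1,\dots,m$ are inputs and the others are outputs. Put $I^+(\bz):=\{i\mid z_i>0\}$. We write $\bz'\succeq\bz$ if $\bx'\le\bx$ and $\by'\ge\by$, and $\bz'\succ\bz$ if also $\bz'\ne\bz$. A strict inequality between vectors is strict in every component. The symbols $\|\cdot\|$, $\be_i$, $\bm1$ and $\otimes$ denote the $\ell_1$-norm, a unit vector, the all-ones vector and the componentwise product. Let $H_j:=1+1/2+\dots+1/j$.

A \emph{PPS} is a nonempty set $T\subseteq X$ with the following properties:
\begin{enumerate}[label=(A\arabic*)]
\item $T$ is closed relative to $X$;
\item if $\bz'\in T$, $\bz\in X$ and $\bz'\succeq\bz$, then $\bz\in T$;
\item $\{\by\mid(\bx,\by)\in T\}$ is bounded for each $\bx$.
\end{enumerate}
Its strongly efficient frontier is $\partial^s(T):=\{\bz\in T\mid \text{no }\bz'\in T\text{ satisfies }\bz'\succ\bz\}$. The other points of $T$ are \emph{inefficient}. Our frontier condition is
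\begin{enumerate}[label=(H)]
\item for each inefficient $(\bx,\by)\in T$, there is $\gamma\in(0,1)$ with $(\gamma\bx,\by/\gamma)\in T$.
\end{enumerate}
In other words, the hyperbolic measure of~\cite{fgl} detects every inefficient point.

Given DMUs $(\bx_j,\by_j)\in X$ and trade-off matrices $R^-,R^+$~\cite{pod}, the PPS of~\cite{hs} is $P\cap X$, where
\begin{equation}\label{eq:P}
P:=\left\{(\bx,\by)\ \middle|\
\begin{array}{l}
\sum_j\lambda_j\bx_j+R^-\bm\pi\le\bx,\quad \sum_j\lambda_j\by_j+R^+\bm\pi\ge\by,\\[2pt]
\sum_j\lambda_j=1,\quad\bm\lambda\ge\bm0,\quad\bm\pi\ge\bm0
\end{array}\right\}.
\end{equation}
It is assumed there that the weakly and strongly efficient frontiers of $P$ are equal and nonempty. By~\cite[Lemma~2.1]{hs}, this means that $P$ is described by a finite nonempty family of inequalities $\bm v\bx-\bm u\by\ge\sigma$ with $(\bm v,\bm u)>\bm0$. We then say that $P$ \emph{has positive normals}.

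\begin{lemma}\label{lem:examples}
Each of the following sets is a PPS satisfying \emph{(H)}:
\begin{enumerate}[label={\rm(\alph*)}]
\item $P\cap X$, where $P$ has positive normals;
\item a nonempty set $\{(\bx,\by)\in X\mid g(\by)\le h(\bx)\}$, where $g$ and $h$ are continuous and strictly increasing in each variable, and $g(\by)\to\infty$ as $\|\by\|\to\infty$;
\item a finite union of PPSs satisfying \emph{(H)}.
\end{enumerate}
\end{lemma}
\begin{proof}
Properties (A1)--(A3) are immediate. In (a) and (b), an inefficient point satisfies the inequalities of $P$, or $g\le h$, strictly. Hence (H) follows by continuity. In (c), let $\bz'\succ\bz$ be points of the union. A member containing $\bz'$ contains $\bz$ as an inefficient point, and (H) for that member applies.
\end{proof}

Case (b) allows S-shaped production functions. Case (c) includes all finite unions of the PPSs of~\cite{hs}.

We next introduce coordinates in which the RGM objective is linear. For $\bz\in X$, let
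\[
U(\bz):=\{\bxi\in[0,1]^d\mid \xi_i<1\text{ for each output }i\in I^+(\bz)\},\qquad V:=[0,1)^d.
\]
For $\bxi\in U(\bz)$, define $\bz[\bxi]\in X$ by
\[
\bz[\bxi]_i:=
\begin{cases}
(1-\xi_i)z_i&\text{if $i\in I^+(\bz)$ is an input};\\
z_i/(1-\xi_i)&\text{if $i\in I^+(\bz)$ is an output};\\
0&\text{if }z_i=0.
\end{cases}
\]
For a PPS $T$ and $\bz\in T$, put
\[
B(\bz):=\{\bxi\in V\mid \bz[\bxi]\notin T\ \text{ or }\ \bz[\bxi]\in\partial^s(T)\}.
\]

\begin{lemma}\label{lem:B}
Let $T$ be a PPS satisfying \emph{(H)}, and let $\bz\in T$.
\begin{enumerate}[label={\rm(\alph*)}]
\item A vector $\bxi\in V$ lies outside $B(\bz)$ if and only if $\bz[\bxi']\in T$ for some $\bxi'\in U(\bz)$ with $\bxi'>\bxi$. In particular, $B(\bz)$ is closed relative to $V$.
\item Let $\bxi(t)$, $0\le t\le1$, be a continuous path in $V$ from $\bm0$ to a point of $B(\bz)$. If $t^*$ is the largest $t$ with $\bz[\bxi(t)]\in T$, then $\bz[\bxi(t^*)]\in\partial^s(T)$.
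\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\bz[\bxi]$ is an inefficient point of $T$, take $\gamma$ from (H) and define $\bxi'$ by $1-\xi_i'=\gamma(1-\xi_i)$. Conversely, $\bxi'>\bxi$ implies $\bz[\bxi']\succ\bz[\bxi]$ because $\by\ne\bm0$. If $\bz[\bxi']\in T$, then (A2) shows that $\bz[\bxi]$ is an inefficient point of $T$. The condition $\bxi<\bxi'$ is open, so $B(\bz)$ is closed in $V$.

(b) The number $t^*$ exists by (A1), and it suffices to show $\bxi(t^*)\in B(\bz)$. This is given if $t^*=1$. Otherwise $\bxi(t)\in B(\bz)$ for all $t>t^*$, and closedness applies.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $T$ be a convex PPS and $\bz\in T$. The set $\Xi:=\{\bxi\in U(\bz)\mid\bz[\bxi]\in T\}$ is compact and convex, and $\bm0\le\bxi\le\bxi'\in\Xi$ implies $\bxi\in\Xi$. Put $a_i:=\max\{t\mid t\be_i\in\Xi\}$. If all $a_i$ are positive and $\bxi\ge\bm0$ satisfies $\sum_i\xi_i/a_i<1$, then $\Xi$ contains some $\bxi'>\bxi$.
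\end{lemma}
\begin{proof}
Downward closedness follows from (A2). By (A2) and (A3), the components belonging to positive outputs are bounded away from $1$ on $\Xi$. Hence (A1) gives compactness.

Let $\bxi^1,\bxi^2\in\Xi$ and $\mu\in[0,1]$. Since $t\mapsto1/(1-t)$ is convex,
\[
\mu\bz[\bxi^1]+(1-\mu)\bz[\bxi^2]\succeq\bz[\mu\bxi^1+(1-\mu)\bxi^2].
\]
Thus $\Xi$ is convex by (A2). Finally, for small $t>0$, the vector $\bxi+t\bm1$ is a convex combination of $\bm0$ and the points $a_i\be_i$.
\end{proof}

For a measure $F:T\to[0,1]$, we use the following axioms.
\begin{description}
\item[Indication (I):] $F(\bz)=1$ if and only if $\bz\in\partial^s(T)$.
\item[Strong monotonicity (SM):] $F(\bz')>F(\bz)$ whenever $\bz,\bz'\in T$ and $\bz'\succ\bz$.
\end{description}

\section{Russell Graph Measure DEA Models}\label{sec:model}

The ordinary RGM~\cite{fgl} minimizes
\[
f(\bm\theta,\bm\phi):=\frac1d\left(\sum_{i=1}^m\theta_i+\sum_{r=1}^s\frac1{\phi_r}\right)
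\]
subject to $(\bm\theta\otimes\bx,\bm\phi\otimes\by)\in T$, $\bm0\le\bm\theta\le\bm1$ and $\bm\phi\ge\bm1$. The max RGM~\cite{sz,hs} is
\begin{equation}\label{eq:max}
\hat F(\bz):=\max\{f(\bm\theta,\bm\phi)\mid(\bm\theta\otimes\bx,\bm\phi\otimes\by)\in\partial^s(T),\ \bm0\le\bm\theta\le\bm1,\ \bm\phi\ge\bm1\}.
\end{equation}
We identify $(\bm\theta,\bm\phi)$ with $\bxi$ through $\xi_i=1-\theta_i$ and $\xi_{m+r}=1-1/\phi_r$. The target is then $\bz[\bxi]$, and $f=1-\|\bxi\|/d$. We call $\|\bxi\|$ the \emph{loss} of the target. The ordinary RGM maximizes the loss, whereas~\eqref{eq:max} seeks the least loss of an efficient target,
\[
L(\bz):=d\,(1-\hat F(\bz)).
\]

Suppose that $T=P\cap X$ and $P$ has positive normals. Hori and Sekitani~\cite[Lemma~4.1 and Theorems~4.1--4.3]{hs} proved that~\eqref{eq:max} is attained, that optimal solutions have $\bm\theta>\bm0$, and that $\hat F$ satisfies (I) and (SM). Their formula reads, in our notation,
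\begin{equation}\label{eq:HS}
L(\bz)=\min_{i=1,\dots,d}\ \max\{t\mid t\be_i\in U(\bz),\ \bz[t\be_i]\in T\}.
\end{equation}
It is related to Briec's formula~\cite{briec} for the $\ell_1$-distance to the weakly efficient frontier.

The proofs in~\cite{hs} use the facet inequalities of $P$. Formula~\eqref{eq:HS} is in fact false for a union of two such PPSs, as Section~\ref{sec:example} shows. We prove next that the other conclusions remain true, and we find the formula that replaces~\eqref{eq:HS}.

\section{Max Russell Graph Measure on a Nonconvex PPS}\label{sec:main}

We begin with the existence of an optimal solution.

\begin{lemma}\label{lem:exist}
Let $T$ be a PPS satisfying \emph{(H)}, and let $\bz\in T$. Then~\eqref{eq:max} has an optimal solution, and
\begin{equation}\label{eq:L}
L(\bz)=\min\{\|\bxi\|\mid\bxi\in B(\bz)\}<1.
\end{equation}
Problems~\eqref{eq:max} and~\eqref{eq:L} have the same optimal solutions, and these form a compact set.
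\end{lemma}
\begin{proof}
Choose an output $i\in I^+(\bz)$. By (A3), $\bar t\be_i\in B(\bz)$ for some $\bar t<1$. The set $\{\bxi\in B(\bz)\mid\|\bxi\|\le\bar t\}$ is compact by Lemma~\ref{lem:B}(a). Hence the minimum in~\eqref{eq:L} is less than $1$ and is attained on a nonempty compact set.

Let $\bxi$ be a minimizer. Lemma~\ref{lem:B}(b), applied to the path $t\bxi$, gives $t^*\le1$ with $\bz[t^*\bxi]\in\partial^s(T)$. Then $t^*\bxi\in B(\bz)$, and minimality forces $t^*\bxi=\bxi$. Thus $\bxi$ is feasible for~\eqref{eq:max}. Conversely, a feasible solution to~\eqref{eq:max} either has loss at least $1$ or belongs to $B(\bz)$.
\end{proof}

\begin{theorem}\label{thm:axioms}
Let $T$ be any PPS satisfying \emph{(H)}. Then $\hat F$ satisfies \emph{(I)} and \emph{(SM)} on $T$. Every optimal solution to~\eqref{eq:max} has $\bm\theta>\bm0$, so positive inputs remain positive in the target.
\end{theorem}
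\begin{proof}
An optimal $\bxi$ has $\|\bxi\|<1$, which gives $\theta_i=1-\xi_i>0$.

\textbf{Proof of (I):} By~\eqref{eq:L}, $L(\bz)=0$ if and only if $\bm0\in B(\bz)$, that is, $\bz\in\partial^s(T)$.

\textbf{Proof of (SM):} Let $\bz'\succ\bz$ be points of $T$, and let $\bxi\in V$ be optimal for $\bz$. Since $\bz$ is inefficient, $\bxi\ne\bm0$. The map $\bz\mapsto\bz[\bxi]$ multiplies each coordinate by a positive constant, so $\bz'[\bxi]\succ\bz[\bxi]$. As $\bz[\bxi]$ is efficient, $\bz'[\bxi]\notin T$. By (A1), $\bz'[t\bxi]\notin T$ for some $t\in(0,1)$. Hence~\eqref{eq:L} yields $L(\bz')\le t\|\bxi\|<L(\bz)$.
\end{proof}

Now let $T=T_1\cup\dots\cup T_q$, where the \emph{groups} $T_k$ are convex PPSs and $T$ satisfies (H). The individual groups need not satisfy (H). For $\bz\in T$, put
\[
\Xi_k:=\{\bxi\in U(\bz)\mid\bz[\bxi]\in T_k\},\qquad
K=K(\bz):=\{k\mid\Xi_k\text{ contains a vector }\bxi>\bm0\}.
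\]
For $k\in K$ we have $\bz\in T_k$, so Lemma~\ref{lem:convex} applies to $\Xi_k$. By Lemma~\ref{lem:B}(a), for $\bxi\in V$,
\begin{equation}\label{eq:block}
\bxi\in B(\bz)\iff\text{no $\Xi_k$ with $k\in K$ contains a vector $\bxi'>\bxi$}.
\end{equation}
In particular, $K\ne\emptyset$ exactly when $\bz$ is inefficient.

We order $\bbR^d_+$ by comparing the sequences $(\|\bxi\|,\xi_1,\dots,\xi_d)$ lexicographically. The terms \emph{least element} and \emph{greatest element} refer to this order. Call $(S,J)$ \emph{admissible} if $S\subseteq I^+(\bz)$, $J\subseteq K$ and $|S|=|J|\ge1$. Let $\bxi^{S,J}$ be the greatest element of the compact convex set
\[
\Xi(S,J):=\Bigl\{\bxi\in\bigcap_{k\in J}\Xi_k\ \Bigm|\ \xi_i=0\ (i\notin S)\Bigr\}.
\]
Thus $\bxi^{S,J}$ solves the \emph{ordinary} RGM on $\bigcap_{k\in J}T_k$ when only the variables in $S$ may change. The next theorem says that one of these farthest targets on an intersection is a closest target on the union.

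\begin{theorem}\label{thm:formula}
Let $T$ be a union of $q$ convex PPSs, and assume that $T$ satisfies \emph{(H)}. Let $\bz\in T$ be inefficient. Then the least element $\bxi^*$ of $B(\bz)$ equals $\bxi^{S,J}$ for some admissible pair, and
\begin{equation}\label{eq:formula}
\hat F(\bz)=\max\left\{1-\frac{\|\bxi^{S,J}\|}{d}\ \middle|\ (S,J)\text{ is admissible and }\bz[\bxi^{S,J}]\in\partial^s(T)\right\}.
\end{equation}
There are at most $\binom{d+q}{q}-1$ admissible pairs, and some closest target differs from $\bz$ in at most $q$ variables.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:exist}, $\bxi^*$ exists, is optimal for~\eqref{eq:max}, and satisfies $0<\|\bxi^*\|<1$.

We first replace each group by a half-space. For $k\in K$, the set $C_k:=\Xi_k-\bbR^d_+$ is closed and convex. Its interior consists of the vectors $\bxi$ with $\bxi<\bxi'$ for some $\bxi'\in\Xi_k$. This interior contains $\bm0$, and by~\eqref{eq:block} it does not contain $\bxi^*$. Hence $t_k\bxi^*$ is a boundary point of $C_k$ for some $t_k\in(0,1]$. A supporting hyperplane at that point gives a row vector $\bw^k$ with
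\begin{equation}\label{eq:support}
\bw^k\bxi\le1\quad(\bxi\in C_k),\qquad\bw^k\bxi^*=1/t_k\ge1.
\end{equation}
Let
\[
Q:=\{\bxi\ge\bm0\mid\bw^k\bxi\ge1\ (k\in K)\}.
\]
Since $\bw^k\bxi<1$ on the interior of $C_k$, it follows from~\eqref{eq:block} that each $\bxi\in Q$ with $\|\bxi\|<1$ lies in $B(\bz)$. Therefore $\bxi^*$ is the least element of $Q$. A least element cannot be the midpoint of two distinct points of $Q$, so $\bxi^*$ is a vertex.

We next choose $(S,J)$. Let $\bm c_\epsilon:=(1+\epsilon,1+\epsilon^2,\dots,1+\epsilon^d)$. For two fixed vectors in $\bbR^d_+$, comparing the values of $\bm c_\epsilon$ reproduces our order when $\epsilon>0$ is small. Since $\bm c_\epsilon>\bm0$ and $Q$ has finitely many vertices, $\bxi^*$ minimizes $\bm c_\epsilon\bxi$ on $Q$ for all small $\epsilon$.

By LP duality and Carath\'eodory's theorem, $\bm c_\epsilon$ is a non-negative combination of linearly independent normals of constraints active at $\bxi^*$. As $\bxi^*$ is a vertex, these can be completed to $d$ linearly independent active normals. Write them as $\bw^k$ $(k\in J)$ and $\be_i^\top$ $(i\notin S)$. Then $|S|=|J|$, and $J\ne\emptyset$ because $\bxi^*\ne\bm0$. There are finitely many pairs $(S,J)$, so one pair serves along a sequence $\epsilon\downarrow0$. Along this sequence,
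\begin{equation}\label{eq:dual}
\bm c_\epsilon=\sum_{k\in J}\alpha_k(\epsilon)\bw^k+\sum_{i\notin S}\beta_i(\epsilon)\be_i^\top,\qquad\alpha_k(\epsilon)\ge0.
\end{equation}

For $k\in J$ we have $t_k=1$, so $\bxi^*\in C_k\cap\bbR^d_+=\Xi_k$. Also $\xi_i^*=0$ for $i\notin S$. Thus $\bxi^*\in\Xi(S,J)$. For any $\bxi\in\Xi(S,J)$, relations~\eqref{eq:support} and~\eqref{eq:dual} give
\[
\bm c_\epsilon(\bxi-\bxi^*)=\sum_{k\in J}\alpha_k(\epsilon)(\bw^k\bxi-1)\le0
\]
along the sequence. Hence $\bxi^*$ is the greatest element of $\Xi(S,J)$. If some $i\in S$ had $z_i=0$, raising $\xi_i^*$ to $1$ would give a greater element. Therefore $(S,J)$ is admissible and $\bxi^*=\bxi^{S,J}$.

Every candidate in~\eqref{eq:formula} is feasible for~\eqref{eq:max}, and $\bxi^*$ is one of them. This proves~\eqref{eq:formula}. Finally, $\bxi^*$ has at most $|J|\le q$ nonzero components, and $\sum_{j\ge1}\binom dj\binom qj=\binom{d+q}{q}-1$.
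\end{proof}

For $q=1$, we obtain the exact range of validity of~\eqref{eq:HS} among convex PPSs.

\begin{corollary}\label{cor:convex}
Let $T$ be a convex PPS. Problem~\eqref{eq:max} is attained and satisfies~\eqref{eq:HS} at every $\bz\in T$ if and only if $T$ satisfies \emph{(H)}.
\end{corollary}
\begin{proof}
In the notation of Lemma~\ref{lem:convex}, formula~\eqref{eq:HS} says $L(\bz)=\min_ia_i$.

Assume (H). Both sides vanish if $\bz$ is efficient. Otherwise, Theorem~\ref{thm:formula} shows that $L(\bz)$ is one of the $a_i$. If $a_i<1$, then $a_i\be_i\in B(\bz)$ by~\eqref{eq:block}. Hence~\eqref{eq:L} gives $L(\bz)\le a_i$ for every $i$.

Conversely, let $\bz$ be inefficient. Attainment implies $L(\bz)>0$, so all $a_i$ are positive by~\eqref{eq:HS}. Lemma~\ref{lem:convex} then gives $t\bm1\in\Xi$ for some $t\in(0,1)$. This is (H) with $\gamma=1-t$.
\end{proof}

\section{Computation of Scores and Targets}\label{sec:comp}

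In this section, an \emph{instance} consists of polyhedra $P_1,\dots,P_q$ of the form~\eqref{eq:P}, given by rational DMUs and trade-offs, and a rational point $\bz\in T:=\bigcup_kT_k$, where $T_k:=P_k\cap X$. We assume that each $T_k$ is a PPS and that $T$ satisfies (H). By Lemma~\ref{lem:examples}, this holds if every $P_k$ has positive normals. The facets of the $P_k$, which may be exponentially many, are not part of the input.

For $\bxi\in U(\bz)$ supported on $I^+(\bz)$, put $\delta_i:=\xi_i$ for inputs and $\delta_i:=\xi_i/(1-\xi_i)$ for outputs. Then $\bz[\bxi]$ is affine in $\bd$, and the loss is the concave function
\[
\ell(\bd):=\sum_{i\le m}\delta_i+\sum_{i>m}\frac{\delta_i}{1+\delta_i}.
\]
The efficiency of a point of $T$ can be tested by $q$ LPs, each maximizing the total slack in one group.

\begin{theorem}\label{thm:exact}
For every instance, $\hat F(\bz)$ is rational. This score and a closest target can be computed exactly in time $\binom{d+q}{q}$ times a polynomial in the input length. In particular, the time is polynomial for each fixed $q$.
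\end{theorem}
\begin{proof}
We may assume that $\bz$ is inefficient. Let $\bd^*\in\bbR^{I^+(\bz)}$ correspond to the vector $\bxi^*$ of Theorem~\ref{thm:formula}. We first bound its encoding length.

Each $P_k$ is described by finitely many inequalities, each of polynomial encoding length~\cite[Theorem~10.2]{schrijver}. By free disposability, they take the form $\bm g\bd\le b$ with $\bm g\ge\bm0$. For each $k\in K$, one of them has $\bm g\ne\bm0$ and $\bm g\bd^*\ge b$. Otherwise all components of $\bxi^*$ could be increased within $\Xi_k$, contrary to~\eqref{eq:block}. Select one such inequality for each $k\in K$, and let $Q'$ be the set of $\bd\ge\bm0$ satisfying all the selected inequalities in the reversed form $\bm g\bd\ge b$. By~\eqref{eq:block}, each $\bd\in Q'$ with $\ell(\bd)<1$ corresponds to a point of $B(\bz)$.

Suppose that $\bd^*$ is the midpoint of two distinct points of $Q'$. We may take them so close to $\bd^*$ that their losses are below $1$. If they differ in an output, one has smaller loss than $\bd^*$ by strict concavity. If they do not, $\bxi^*$ is the midpoint of two distinct points of $B(\bz)$. Both cases contradict the choice of $\bxi^*$. Thus $\bd^*$ is a vertex of $Q'$. By Cramer's rule it is rational, with denominators at most a computable integer $\Delta$ of polynomial encoding length.

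Consider the pair with $\bxi^*=\bxi^{S,J}$. In the variables $\bd$, the set $\Xi(S,J)$ is a polytope $Y\subseteq\bbR^S_+$, and membership in $Y$ is decided by LPs. It is downward closed, and its intercepts with the axes are positive LP values. Hence $[0,1/R]^S\subseteq Y\subseteq[0,R]^S$ for a computable $R$ of polynomial encoding length. Since $\bd^*$ maximizes $\ell$ on $Y$, first-order optimality and Taylor's formula give
\begin{equation}\label{eq:growth}
\ell(\bd^*)-\ell(\bd)\ge(1+R)^{-3}\sum_{i\in S,\ i>m}(\delta_i-\delta_i^*)^2\qquad(\bd\in Y).
\end{equation}
The ellipsoid method maximizes $\ell$ on $Y$ to accuracy $2^{-p}$ in time polynomial in $p$ and the input length~\cite[Section~4.3]{gls}. By~\eqref{eq:growth}, a polynomial value of $p$ determines each output component of $\bd^*$ with error less than $1/(2\Delta^2)$. Continued fractions then recover these components exactly~\cite[Chapter~6]{schrijver}. With the outputs fixed, at most $d+1$ LPs perform the lexicographic maximization over the inputs and return $\bxi^*$.

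Run this procedure for every admissible pair. Discard a pair if a step fails or if the resulting point is not in $\partial^s(T)$. All remaining vectors are feasible for~\eqref{eq:max}, and $\bxi^*$ is among them. One of least loss is therefore optimal.
\end{proof}

When $q$ is large, one can still solve the LPs of~\eqref{eq:HS} separately in each group. If $\bz\in T_k$, they give
\[
a_{ki}=a_{ki}(\bz):=\max\{t\mid t\be_i\in\Xi_k\},\qquad i=1,\dots,d.
\]
By Lemma~\ref{lem:convex}, $k\in K$ if and only if $\bz\in T_k$ and all $a_{ki}$ are positive. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\bz):=\min\Bigl\{\|\bxi\|\ \Bigm|\ \bxi\ge\bm0,\ \sum_{i=1}^d\frac{\xi_i}{a_{ki}}\ge1\ (k\in K)\Bigr\},
\qquad\rho_q:=\sum_{j=1}^q\frac{H_j}{j}.
\end{equation}
Note that $\rho_1=1$ and $\rho_q\le(1+\ln q)^2$.

\begin{theorem}\label{thm:approx}
For every instance, a polynomial-time algorithm solving at most $q(d+1)$ LPs finds $\hat\bxi$ such that $\bz[\hat\bxi]\in\partial^s(T)$, $\|\hat\bxi\|<1$ and
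\[
\Lambda(\bz)\le L(\bz)\le\|\hat\bxi\|\le\rho_q\Lambda(\bz).
\]
If every $T_k$ satisfies \emph{(H)}, the LP-computable score $1-\Lambda/d$ also satisfies \emph{(I)} and \emph{(SM)}.
\end{theorem}
\begin{proof}
\textbf{Proof of the bounds:} If $K=\emptyset$, take $\hat\bxi=\bm0$. Assume $K\ne\emptyset$, and write $\Lambda=\Lambda(\bz)>0$. By Lemma~\ref{lem:convex} and~\eqref{eq:block}, every point of $B(\bz)$ is feasible for~\eqref{eq:Lambda}. Hence $\Lambda\le L(\bz)$.

Say that a pair $(i,t)$ has cost $t$ and \emph{covers} group $k$ if $a_{ki}\le t$. While some group in $K$ is uncovered, select a pair with the smallest cost per newly covered group. Only the values $t=a_{ki}$ need to be tried.

Suppose that $p$ groups are uncovered. Adding their constraints at an optimal solution to~\eqref{eq:Lambda} shows that, for some $i$, the sum of $1/a_{ki}$ over these groups is at least $p/\Lambda$. Sort these $p$ values $a_{ki}$ as $a_{(1)}\le\dots\le a_{(p)}$. If $a_{(j)}/j>\Lambda H_p/p$ held for all $j$, the sum would be less than $p/\Lambda$. Thus the selected pair costs at most $\Lambda H_p/p$ per newly covered group. Since $H_p/p$ decreases in $p$, the total cost is at most $\rho_q\Lambda$.

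Let $\xi_i$ be the largest $t$ selected with $i$, or $0$ if there is none. If $\|\bxi\|\ge1$, replace $\bxi$ by $(\max_{k\in K}a_{kr})\be_r$ for an output $r\in I^+(\bz)$; this vector has norm less than $1$. In either case, $\|\bxi\|<1$, $\|\bxi\|\le\rho_q\Lambda$, and each $k\in K$ has an index $i$ with $\xi_i\ge a_{ki}$. Hence $\bxi\in B(\bz)$ by~\eqref{eq:block}.

Another $q$ LPs find the last point of $T$ on the segment from $\bz$ to $\bz[\bxi]$. This point is $\bz[\hat\bxi]$ for some $\hat\bxi\le\bxi$, and it is efficient by Lemma~\ref{lem:B}(b).

\textbf{Proof of (I) and (SM):} The bounds, whose proof does not use the rationality of $\bz$, give (I). Let $\bz'\succ\bz$ be points of $T$. By (A2), $K(\bz')\subseteq K(\bz)$. Fix $k\in K(\bz')$. If $a:=a_{ki}(\bz)<1$, then Lemma~\ref{lem:B}(b) for $T_k$ gives $\bz[a\be_i]\in\partial^s(T_k)$. Hence $\bz'[a\be_i]\notin T_k$, and $a_{ki}(\bz')<a$. If $a=1$, then trivially $a_{ki}(\bz')\le a$.

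Let $\bxi$ attain $\Lambda(\bz)$, so that $0<\|\bxi\|<1$. Its $k$th constraint forces $a_{ki}(\bz)<1$ for some $i$ with $\xi_i>0$. Therefore $\bxi$ satisfies every covering constraint for $\bz'$ strictly. Scaling it down gives $\Lambda(\bz')<\Lambda(\bz)$.
\end{proof}

We finally show that the exponent $2$ cannot be lowered. Call an instance \emph{simple} if $s=1$, each $P_k$ has positive normals and is generated by one positive DMU, and all groups have the same trade-offs. The PPS of a simple instance is thus obtained from~\eqref{eq:P} by requiring $\lambda_j\in\{0,1\}$. The following lemma embeds a covering problem into such an instance.

\begin{lemma}\label{lem:embed}
Suppose that we are given rational row vectors $\bw^1,\dots,\bw^h\in[0,1]^p$, a partition $\mathcal L_1,\dots,\mathcal L_q$ of $\{1,\dots,h\}$, and a rational $\Gamma\ge1$. Put $g_k(\bze):=\max_{l\in\mathcal L_k}\bw^l\bze$. In polynomial time, one can construct a simple instance with $q$ groups and a rational $\nu>0$ with the following properties:
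\begin{enumerate}[label={\rm(\alph*)}]
\item if $\bze\ge\bm0$, $\|\bze\|\le\Gamma$ and $g_k(\bze)\ge1$ for all $k$, then $L(\bz)\le\nu\|\bze\|$;
\item if every $\bze\ge\bm0$ with $\|\bze\|\le\Gamma$ has $g_k(\bze)\le3/4$ for some $k$, then $L(\bz)>\nu\Gamma/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $m=p+h$, $s=1$ and $\bz=\bm1$, and describe a point $(\bx,y)$ by $\bd=(\bm1-\bx,y-1)$. Let $\eta:=1/(10\Gamma)$. Let $W$ be the positive $h\times d$ matrix with rows
\[
(\bw^l,\bm0)+\eta(\bm1+\be_{p+l})^\top,\qquad l=1,\dots,h.
\]
Put $b^k_l:=1$ for $l\in\mathcal L_k$ and $b_l^k:=\Gamma+1$ otherwise. Define $P_k$ by $W\bd\le\nu\bm b^k$.

Columns $p+1,\dots,p+h$ of $W$ form the invertible matrix $\eta(I+\bm1\bm1^\top)$, so $W$ has a rational right inverse $W'$. In the coordinates $\bd$,
\[
P_k=\nu W'\bm b^k+\{\bd\mid W\bd\le\bm0\}.
\]
The cone on the right contains $-\bbR^d_+$. It is generated by the columns of $-W'$ and by a basis of $\ker W$ taken with both signs. These generators give the common trade-offs, and $\nu W'\bm b^k$ gives the $k$th DMU. Choose $\nu$ so that $\nu\Gamma\le1/2$ and $\|\nu W'\bm b^k\|<1$ for all $k$. Then the instance is simple, and $\bz$ belongs to every group.

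(a) Let $\bxi=(\nu\bze,\bm0)$, so that $\bd=\bxi$. For every $k$, some $l\in\mathcal L_k$ has $(W\bd)_l\ge\nu b_l^k$. Any $\bxi'>\bxi$ therefore violates this inequality of $P_k$. Hence $\bxi\in B(\bz)$.

(b) Let $\bxi\ge\bm0$ and $\|\bxi\|\le\nu\Gamma/2$. Since $\nu\Gamma\le1/2$, we have $\|\bd\|\le2\|\bxi\|\le\nu\Gamma$. Let $\bze$ consist of the first $p$ components of $\bd/\nu$, and choose $k$ with $g_k(\bze)\le3/4$. The terms containing $\eta$ contribute at most $2\eta\nu\Gamma=\nu/5$ to each component of $W\bd$. Thus $(W\bd)_l\le19\nu/20$ for $l\in\mathcal L_k$, and $(W\bd)_l\le\nu(\Gamma+1/5)$ for the other $l$. All inequalities of $P_k$ are strict, so $\bxi\notin B(\bz)$.
\end{proof}

We use two published results.
\begin{description}
\item[Label cover] (\cite{raz}; see \cite[Section~2]{feige}). There is a constant $c\in(0,1]$ with the following property. From a 3SAT formula of size $N$ and an integer $\kappa\ge1$, one can construct in time $N^{O(\kappa)}$ a bipartite graph with sides $\mathcal A,\mathcal B$, label sets $\Sigma_A,\Sigma_B$, and a map $\psi_E:\Sigma_A\to\Sigma_B$ for each edge $E$. The vertices of $\mathcal A$ have equal degree, and those of $\mathcal B$ have degree $5^\kappa$. A labeling \emph{satisfies} $E=(v,b)$ if $\psi_E$ maps the label of $v$ to that of $b$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $2^{-c\kappa}$ of them.
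\item[Hitting sets] (\cite{llsz}). Given $D$, a finite set $\Sigma$ and $\varepsilon\in(0,1)$, one can construct a set $\Omega\subseteq\mathbb Z_D^\Sigma$ that meets every product set $\prod_{\beta\in\Sigma}R_\beta$ of density at least $\varepsilon$. The construction is deterministic and takes time polynomial in $D|\Sigma|/\varepsilon$.
\end{description}

\begin{theorem}\label{thm:hard}
Let $\epsilon\in(0,1)$ and $C\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$, no polynomial-time algorithm returns, for every simple instance, a number between $L(\bz)$ and $C(1+\ln q)^{2-\epsilon}L(\bz)$.
\end{theorem}
\begin{proof}
Fix an integer $t\ge1$ with $1/(t+1)<\epsilon$. For a formula of size $N$, put
\[
\lambda:=\lceil\log_2N\rceil,\quad\kappa:=\lambda^t,\quad D:=2^{\lfloor c\kappa/5\rfloor},\quad H:=H_{D/2},\quad G:=H\kappa\lambda/16.
\]
Then $G=\Theta(\lambda^{2t+1})$. We may assume that $N$ is so large that $D\ge2$, $G\ge1$ and
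\begin{equation}\label{eq:param}
16G^2D^42^{-c\kappa}<1.
\end{equation}

\textbf{Construction:} Form the label cover instance. Identify the edges at each $b\in\mathcal B$ with the field $\mathbb F$ of order $5^\kappa$, and fix distinct elements $\chi_j\in\mathbb F$, $j\in\mathbb Z_D$. A \emph{test} is a triple $\tau=(b,u,u')\in\mathcal B\times\mathbb F^2$. It selects the edges $E_j:=u+u'\chi_j$ at $b$, whose other ends we denote by $v_j$. For a uniformly random test, each $v_j$ is uniform on $\mathcal A$. Given $b$, the edges $E_j$ and $E_{j'}$ are independent and uniform whenever $j\ne j'$.

Define weights $\mu_j:=1/(jH)$ for $j=1,\dots,D/2$, and $\mu_j:=0$ for the other residues modulo $D$. Their sum is $1$. Let $\Omega\subseteq\mathbb Z_D^{\Sigma_B}$ be a hitting set for density $2^{-\kappa\lambda}$. For $\bze\in\bbR_+^{\mathcal A\times\Sigma_A}$, a test $\tau$ and $\omega\in\Omega$, put
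\[
\zeta^\tau_{j\beta}:=\sum_{\alpha:\ \psi_{E_j}(\alpha)=\beta}\zeta_{v_j,\alpha},\qquad
g_{\tau,\omega}(\bze):=\max_{\beta\in\Sigma_B}\ \sum_{j\in\mathbb Z_D}\mu_{j+\omega_\beta}\,\zeta^\tau_{j\beta}.
\]
Each $g_{\tau,\omega}$ is a maximum of linear forms with coefficients in $[0,1]$. Apply Lemma~\ref{lem:embed} with one group for each $(\tau,\omega)$ and with $\Gamma:=G|\mathcal A|$. The whole construction takes time $2^{O(\kappa\lambda)}$. In particular, $\ln q=O(\lambda^{t+1})$.

\textbf{Satisfiable formulas:} Take a labeling that satisfies all edges, and let $\bze$ be the indicator vector of its restriction to $\mathcal A$. If $\beta$ is the label of the vertex $b$ of a test $\tau$, then $\zeta^\tau_{j\beta}=1$ for all $j$. Hence every $g_{\tau,\omega}(\bze)$ is at least $1$, and $L(\bz)\le\nu|\mathcal A|$.

\textbf{Unsatisfiable formulas:} Let $\bze\ge\bm0$ satisfy $\|\bze\|\le G|\mathcal A|$, and put $Z_v:=\sum_\alpha\zeta_{v,\alpha}$. Call a test \emph{light} if $\sum_jZ_{v_j}\le2GD$. By Markov's inequality, at least half of the tests are light. Say that distinct indices $j,j'$ \emph{collide} in $\tau$ if $\zeta^\tau_{j\beta}$ and $\zeta^\tau_{j'\beta}$ both exceed $1/2$ for some $\beta$. We claim that some light test has no collision.

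Draw two independent labelings $\sigma,\sigma'$ of $\mathcal A$. Each gives $v$ the label $\alpha$ with probability $\zeta_{v,\alpha}/Z_v$, or an arbitrary label if $Z_v=0$. For fixed $j\ne j'$ and a random test, consider the event
\begin{equation}\label{eq:agree}
\psi_{E_j}(\sigma(v_j))=\psi_{E_{j'}}(\sigma'(v_{j'})).
\end{equation}
Label $\mathcal A$ by $\sigma$, and label each $b$ by $\psi_E(\sigma'(v))$ for a uniformly random edge $E=(v,b)$. By pairwise independence, the probability of~\eqref{eq:agree} equals the expected fraction of edges satisfied by this labeling. It is therefore at most $2^{-c\kappa}$.

On the other hand, given a light test in which $j$ and $j'$ collide, event~\eqref{eq:agree} has probability at least $(4GD)^{-2}$. Summing over the pairs $\{j,j'\}$, the fraction of tests that are light and have a collision is at most
\[
\binom D2(4GD)^22^{-c\kappa}\le8G^2D^42^{-c\kappa}<\frac12
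\]
by~\eqref{eq:param}. This proves the claim.

Fix a light test $\tau$ with no collision. Let $M_\beta:=\max_j\zeta^\tau_{j\beta}$, attained at $j(\beta)$. Then $\sum_\beta M_\beta\le2GD$. Since $\zeta^\tau_{j\beta}\le1/2$ for $j\ne j(\beta)$, every shift $\omega_\beta\in\mathbb Z_D$ satisfies
\begin{equation}\label{eq:split}
\sum_j\mu_{j+\omega_\beta}\zeta^\tau_{j\beta}\le\frac12+\mu_{j(\beta)+\omega_\beta}M_\beta.
\end{equation}
Let $R_\beta$ be the set of shifts for which the last term is at most $1/4$, and let $p_\beta:=1-|R_\beta|/D$. The inequality $\mu_jM_\beta>1/4$ requires $1\le j\le D/2$ and $j<4M_\beta/H$. Hence
\[
p_\beta\le\min\left\{\frac12,\ \frac{4M_\beta}{HD}\right\}.
\]
As $1-p\ge4^{-p}$ for $0\le p\le1/2$, the density of $\prod_\beta R_\beta$ is at least
\[
4^{-\sum_\beta p_\beta}\ge4^{-8G/H}=2^{-\kappa\lambda}.
\]
So this product contains some $\omega\in\Omega$, and~\eqref{eq:split} gives $g_{\tau,\omega}(\bze)\le3/4$. Lemma~\ref{lem:embed}(b) yields $L(\bz)>(G/2)\,\nu|\mathcal A|$.

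The two cases are separated by a factor $G/2$, while
\[
(1+\ln q)^{2-\epsilon}=O(\lambda^{(t+1)(2-\epsilon)})=o(G)
\]
by the choice of $t$. The supposed algorithm would therefore decide 3SAT in time $2^{O(\lambda^{t+1})}$.
\end{proof}

\section{An Illustrative Example}\label{sec:example}

The following example has a zero output. It shows that~\eqref{eq:HS} fails without convexity and that the bound of $q$ variables in Theorem~\ref{thm:formula} is sharp. Let $m=q\ge2$, $s=2$, and
\[
T_k:=\Bigl\{(\bx,\by)\in X\ \Bigm|\ 4qx_k+\sum_{i=1}^qx_i-y_1-y_2\ge5q-2\Bigr\},\qquad k=1,\dots,q.
\]
Each group has a positive normal, so the union $T$ satisfies (H). We assess the DMU with $\bx=\bm1$ and $\by=(1,0)$.

Write $\delta:=\phi_1-1$. A vector $\bxi\in V$ belongs to $B(\bz)$ if and only if
\begin{equation}\label{eq:ex}
4q\xi_k+\sum_{i=1}^q\xi_i+\delta\ge1,\qquad k=1,\dots,q.
\end{equation}
Averaging gives $5\sum_{i\le q}\xi_i+\delta\ge1$. If $\delta\ge1$, the loss is at least $1/2$. If $\delta<1$, the loss is at least
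\[
\sum_{i\le q}\xi_i+\frac\delta2\ge\frac15+\frac{3\delta}{10}.
\]
The value $1/5$ is attained, and it requires $\delta=0$ and equality throughout~\eqref{eq:ex}. Thus $L(\bz)=1/5$, and the unique closest target reduces all $q$ inputs to $1-1/(5q)$.

This target is $\bz[\bxi^{S,J}]$, where $S$ is the set of inputs and $J$ is the set of all groups. Formula~\eqref{eq:HS} applied to $T$ gives the larger loss $1/2$ and asks the DMU to double its output. Applied to a single group, it gives the loss $1/(4q+1)$ and a target that is inefficient in $T$.

\section{Conclusions}\label{sec:concl}

Under condition (H), the max RGM solves the boundary problem on every closed, freely disposable PPS with bounded output sets. Convexity plays no role in the existence of targets, in the positivity of their inputs, or in the axioms (I) and (SM). It does affect the shape of the target and the cost of finding it. On a union of $q$ convex groups satisfying (H), a closest target need change no more than $q$ variables, and it can be chosen among ordinary RGM targets on intersections of groups.

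For rational polyhedral groups, this gives an exact algorithm that is polynomial for fixed $q$. When $q$ grows, the LPs of~\cite{hs}, solved group by group and combined greedily, approximate the loss within $O(\log^2q)$. No polynomial-time method has a smaller exponent unless NP has quasi-polynomial-time algorithms.

Two questions remain. We proved that (H) is necessary for formula~\eqref{eq:HS} on convex PPSs, but we have not characterized the nonconvex PPSs on which $\hat F$ satisfies (SM). We also do not know whether the hardness result can be sharpened to a constant multiple of $\log^2q$ under the assumption $\mathrm P\ne\mathrm{NP}$ alone.

\end{document}
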